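\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}

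\title{Minimax Work of Acceleration for $\ell_1$- and\\ Nuclear-Norm-Regularized Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total work of minimizing $f+\lambda\norm{\cdot}_1$ or $f+\lambda\norm{\cdot}_*$ when a gradient costs the support size, or the rank, of the point where it is evaluated. Here $f$ is smooth and strongly convex with condition number $\kappa$, and the minimizer has support size or rank at most $s$. For FISTA on over-regularized PageRank, Fountoulakis and Mart\'inez-Rubio obtained, under a confinement condition, an accelerated term plus an overhead that scales as $\kappa^{3/2}$. We show that this two-term form is the complexity of the general problem. FISTA with a vanishing concave over-regularization reduces an initial gap $\Delta$ to $\varepsilon$ with work
$O(s\sqrt\kappa\log(\Delta/\varepsilon)+s\kappa^{3/2})$,
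with no confinement, sign or strict complementarity assumption. We prove a matching lower bound for all randomized black-box first-order methods, provided that $\kappa$ and $\Delta/\varepsilon$ exceed absolute constants, $s$ is at least $\kappa^{3/2}\log(\Delta/\varepsilon)$ times a logarithmic factor, and the dimension is at least $\kappa s$. In this regime the same method is minimax optimal for every nondecreasing doubling cost per gradient, with constants that depend on the doubling constant. The hard instances are not quadratic.
\end{abstract}

\section{Introduction}

Sparsity-inducing regularizers give structured solutions, and they can also make optimization cheap, because gradients are often inexpensive at sparse or low-rank points. To benefit from this, a method must keep its iterates simple during the whole run. We consider problems of the form
\[
\min_x\; F(x):=\underbrace{f(x)}_{\text{$1$-smooth, $\alpha$-strongly convex}}+\underbrace{g(x)}_{\lambda\norm{x}_1\text{ or }\lambda\norm{x}_*},
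\]
where $\lambda\ge0$ and $x$ is a vector or a matrix, and we write $\kappa:=1/\alpha$. The \emph{size} of $x$ is its number of nonzeros or its rank. The minimizer $\xs$ has size at most $s$, and $F(0)-F(\xs)\le\Delta$.

A gradient at $x$ is charged the size of $x$, and the \emph{work} of a method is the sum of these charges. When coordinates are weighted by vertex degrees, this is the work model of local graph algorithms \cite{FRS19,FM26}.

\textbf{Motivation.} Accelerated methods need $O(\sqrt\kappa\log(\Delta/\varepsilon))$ gradients to reach accuracy $\varepsilon$. If every gradient cost $O(s)$, the work would be $O(s\sqrt\kappa\log(\Delta/\varepsilon))$. Momentum, however, activates coordinates that are zero at the optimum. Fountoulakis and Mart\'inez-Rubio \cite{FM26} quantified this effect for $\ell_1$-regularized PageRank with regularization parameter $\rho$, where one can take $s=1/\rho$. They run FISTA with $2\rho$ in place of $\rho$ and assume that spurious activations stay in a set $\mathcal B$. Their bound is
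\begin{equation}\label{eq:FM}
O\Bigl(s\sqrt\kappa\,\log(\alpha/\varepsilon)+\sqrt{\vol(\mathcal B)}\;s\kappa^{3/2}\Bigr).
\end{equation}
For PageRank, other algorithms have since removed the overhead \cite{CWY26,Zho26}. Those algorithms, like the proof of \eqref{eq:FM}, use the sign pattern of the PageRank matrix. This leaves open what acceleration costs when only smoothness, strong convexity and a sparse solution are available. We determine this cost up to a constant factor, in the regime stated below.

\textbf{Total work bound.} We add to $g$ a concave penalty whose slope at zero decreases geometrically, and take one FISTA step for each value of the slope. The method solves the original problem with $O(\sqrt\kappa\log(\Delta/\varepsilon))$ gradients and work
\begin{equation}\label{eq:main}
O\bigl(s\sqrt\kappa\,\log(\Delta/\varepsilon)+s\kappa^{3/2}\bigr).
\end{equation}
The overhead does not depend on the accuracy, the dimension or any complementarity margin. The bound also holds with arbitrary coordinate weights.

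\textbf{Worst-case negative result.} Let $R\asymp\log(\Delta/\varepsilon)$, and suppose that $\kappa\ge576$, $\varepsilon\le2^{-10}\Delta$, $s\ge C\kappa^{3/2}R\log(\kappa R)$ for an absolute constant $C$, and the dimension is at least $\kappa s$. Then every randomized method that accesses $f$ through values and gradients needs work of order \eqref{eq:main}. In particular, already at constant relative accuracy the general problem needs work $\Omega(s\kappa^{3/2})$. This exceeds the $\widetilde O(s\kappa)$ that the \emph{non-accelerated} method needs on PageRank.

\textbf{Contributions.} Both bounds describe the whole sequence of query sizes, and not only its sum.
\begin{itemize}[leftmargin=*]
\item \textit{A single budget for spurious activations.} Split the run into epochs of $\Theta(\sqrt\kappa)$ iterations. In epoch $r$ our iterates have size at most $3s+K_r$, where $\sum_r K_r=O(\kappa s)$ over the entire infinite run (Theorem~\ref{thm:upper}).
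\item \textit{Every allocation of this budget can be forced.} In the regime above, let $K_1+\dots+K_R\le\kappa s$. There is a distribution of instances on which a method that succeeds without making $\exp(\Omega(s/R))$ queries must make, for each $r$, $\Omega(\sqrt\kappa)$ separate queries of size $\Omega(s+K_r)$ (Theorem~\ref{thm:lower}).
\item \textit{One method is optimal for all doubling costs.} Suppose that a query of size $t$ costs $c(1+t)$, where $c$ is nondecreasing and $c(2t)=O(c(t))$. In the same regime, with constants (including $C$) that depend on the doubling constant, the minimax cost is
\[
\Theta\Bigl(\sqrt\kappa\;\sup\Bigl\{\textstyle\sum_{r=1}^R c(s+K_r)\;:\;K_r\ge0,\ \sum_r K_r\le\kappa s\Bigr\}\Bigr).
\]
Our method attains it without knowing $c$ (Theorem~\ref{thm:minimax}).
\end{itemize}
All three statements hold for support size under the $\ell_1$ norm and for rank under the nuclear norm.

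\section{Related work}

\textbf{Local acceleration for PageRank.} ISTA solves $\ell_1$-regularized PageRank with work $\widetilde O(1/(\rho\alpha))$ \cite{FRS19}, and \cite{FY22} asked whether $\widetilde O(1/(\rho\sqrt\alpha))$ is possible. After the partial answers of \cite{MWP23,FM26}, this bound was attained by Cui, Wei and Yang \cite{CWY26} and, deterministically, by Zhou \cite{Zho26}. With idealized linear solves, \cite{LXYZ26} computes approximate PageRank in almost linear work independent of $\alpha$. We do not improve these bounds. Our lower bound shows that they cannot follow from conditioning and sparsity alone. From \cite{FM26} we take the work measure and the idea of creating a margin by over-regularization and charging activations to it.

\textbf{Continuation and concave penalties.} Xiao and Zhang \cite{XZ13} keep proximal-gradient iterates sparse by decreasing the regularization in stages. The closest earlier upper bound that we know is the accelerated version of Lin and Xiao \cite{LX15}. For least squares with a planted $s$-sparse signal, restricted eigenvalue conditions and $\lambda$ above the noise level, their iterates have $O(\kappa s)$ nonzeros, where $\kappa$ is a restricted condition number. Multiplying by their iteration count gives $\widetilde O(s\kappa^{3/2}\log(1/\varepsilon))$. Their assumptions are incomparable with ours. In \eqref{eq:main} the factors $\kappa^{3/2}$ and $\log(1/\varepsilon)$ appear in separate terms. Our penalty is the minimax concave penalty \cite{Zha10}, whose proximal map is firm thresholding \cite{GB97}. Path following for such penalties is studied in \cite{WLZ14}, where the penalty defines the estimator. Here it is temporary and vanishes in the limit.

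\textbf{Identification and low-rank updates.} Finite identification bounds for proximal gradient depend on a complementarity margin \cite{NSH19}. So does the burn-in phase of Garber's accelerated methods with sparse or low-rank projections \cite{Gar25}. Rank-$s$ updates give a margin-free linear rate without acceleration \cite{AHHL17}.

\textbf{Lower bounds.} Garber \cite{Gar26} proves lower bounds for deterministic methods that access the feasible set through a sparse projection oracle. In our model the regularizer is fully known and the gradients are charged. In sparse convex optimization, \emph{output} sparsity $O(\kappa s)$ is achievable \cite{AS21}, and the linear dependence on $\kappa$ is conditionally optimal for polynomial-time algorithms \cite{LMW26}. Our minimizers are themselves sparse, and our bounds are unconditional statements about queries. We use standard tools: chains of affine functions \cite{NY83}, smoothing by infimal convolution \cite{GN15}, and random hidden directions \cite{WS16,DG20}. The new ingredient is a family of \emph{gates} that hide each link of a chain from all small queries.

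\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$, and $\log$ is the natural logarithm. We treat two settings together.
\begin{itemize}[leftmargin=3em]
\item[(V)] $\cX=\R^n$ with the Euclidean norm $\norm\cdot$. There are weights $d_i>0$, and $\sigma_i(x):=|x_i|$.
\item[(M)] $\cX=\R^{n\times n}$ with the Frobenius norm $\norm\cdot$. All $d_i$ equal $1$, and $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ are the singular values.
\end{itemize}
In both settings $x=\sum_i\sigma_i(x)e_i(x)$ with orthonormal $e_i(x)$. These are signed coordinate vectors in (V) and outer products of singular vectors in (M). The regularizer and the size of a point are
\[
g(x):=\lambda\sum_i\sqrt{d_i}\,\sigma_i(x),\qquad \vol(x):=\sum_{i:\,\sigma_i(x)>0}d_i .
\]
The size of a linear combination is at most the sum of the sizes. We use two further facts, which are immediate in (V) and classical in (M) \cite{Mir60,Lew95}. First,
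\begin{equation}\label{eq:mirsky}
\sum_i(\sigma_i(x)-\sigma_i(y))^2\le\norm{x-y}^2 .
\end{equation}
Second, $\sum_i q_i(\sigma_i(x))$ is convex in $x$ if the $q_i$ are convex and nondecreasing on $[0,\infty)$ and, in (M), all equal.

The function $f:\cX\to\R$ is $1$-smooth and $\alpha$-strongly convex, and $F:=f+g$. Let $\xs$ be its minimizer, $F^\star:=F(\xs)$, $\sigma_i^\star:=\sigma_i(\xs)$ and $\Delta_0:=F(0)-F^\star$. The forward map $u(x):=x-\nabla f(x)$ is nonexpansive. Since $-\nabla f(\xs)\in\partial g(\xs)$, the gap $F(x)-F^\star$ is at least $f(x)-f(\xs)-\ip{\nabla f(\xs)}{x-\xs}$. Hence \cite[Chapter 5]{Bec17}
\begin{equation}\label{eq:gap}
\frac\alpha2\norm{x-\xs}^2\le F(x)-F^\star,\qquad \frac12\norm{\nabla f(x)-\nabla f(\xs)}^2\le F(x)-F^\star .
\end{equation}

\subsection{The algorithm}

The method has one free parameter $\theta_0>0$. Set
\[
\gamma:=\frac\alpha4,\qquad \tau:=\sqrt{\frac{\alpha-\gamma}{1-\gamma}}\in\Bigl[\sqrt{3\alpha/4},\sqrt\alpha\Bigr],\qquad \beta:=\frac{1-\tau}{1+\tau},\qquad \theta_k:=\theta_0\Bigl(1-\frac\tau8\Bigr)^k .
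\]
The extra penalty at iteration $k$ is
\[
h_k(x):=\sum_i\pi_{\theta_k\sqrt{d_i}}(\sigma_i(x)),\qquad\text{where}\quad \pi_a(t):=\int_0^t(a-\gamma v)_+\,dv=\frac{a^2-(a-\gamma t)_+^2}{2\gamma}.
\]
The function $\pi_a(t)+\gamma t^2/2$ has derivative $\max\{a,\gamma t\}$, so $h_k+\frac\gamma2\norm\cdot^2$ is convex. Starting from $x_{-1}=x_0=0$, we take FISTA steps \cite{BT09,Bec17}:
\begin{equation}\label{eq:alg}\tag{ALG}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=\argmin_x\Bigl\{g(x)+h_k(x)+\tfrac12\norm{x-u(y_k)}^2\Bigr\}.
\end{equation}
By \eqref{eq:mirsky} the subproblem reduces to scalar problems. With $u=u(y_k)$, its solution is $x_{k+1}=\sum_i t_i\,e_i(u)$, where
\begin{equation}\label{eq:firm}
t_i=\sigma_i(x_{k+1})=\min\Bigl\{\frac{\bigl(\sigma_i(u)-(\lambda+\theta_k)\sqrt{d_i}\bigr)_+}{1-\gamma},\ \bigl(\sigma_i(u)-\lambda\sqrt{d_i}\bigr)_+\Bigr\}.
\end{equation}
An iteration thus consists of one gradient and one thresholding. As in \cite{FM26}, we charge it $\mathrm{work}_k:=\vol(y_k)+\vol(x_{k+1})$.

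\begin{definition}\label{def:model}
Fix $n$, $\alpha$, $\lambda$ and unit weights. The class $\cF(s,\Delta)$ consists of the problems with $\vol(\xs)\le s$ and $\Delta_0\le\Delta$. A \emph{method} knows these parameters. It adaptively queries points $x\in\cX$, receives $f(x)$ and the full gradient $\nabla f(x)$, and finally outputs a point. It may use randomness and unlimited computation. Given $c:[1,\infty)\to(0,\infty)$, a query $x$ costs $c(1+\vol(x))$. The \emph{minimax cost} $\mathrm{Cost}_c$ is the infimum of the worst-case expected total cost over all methods that, on every problem in $\cF(s,\Delta)$, output $\hat x$ with $F(\hat x)-F^\star\le\varepsilon$ with probability at least $2/3$.
\end{definition}

\section{Work analysis}

We first control a potential function and then bound the size of each iterate by it. This gives the upper bound, whose proofs are in Appendix~\ref{app:proofs}. We then state the lower bound, which is proved in Appendix~\ref{app:lower}, and combine the two.

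\subsection{Vanishing over-regularization}

In \cite{FM26}, inactive coordinates receive a margin through the monotonicity of the regularization path, which fails for general $f$. We instead compare the iterates with the minimizer $\xs$ of the \emph{original} problem. Relative to $\xs$, the penalty $h_k$ gives every inactive coordinate a margin of $\theta_k\sqrt{d_i}$.

The price of this margin is bias on the active coordinates. An extra $\ell_1$ penalty would bias each of them in every epoch. The concave penalty is flat above $\theta_k\sqrt{d_i}/\gamma$, so a coordinate much larger than this level causes no bias. A much smaller coordinate causes little bias on the current scale. Each coordinate therefore matters for $O(1)$ epochs in total.

To make this precise, let $J_k:=\{i:\gamma\sigma_i^\star\ge2\theta_k\sqrt{d_i}\}$ be the set of indices that are large at time $k$. Define
\[
\hat h_k(x):=h_k(x)-\sum_{i\in J_k}\frac{\theta_k^2d_i}{2\gamma},\qquad z_k:=x_{k-1}+\frac{x_k-x_{k-1}}\tau,
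\]
\[
\Phi_k:=F(x_k)-F^\star+\hat h_k(x_k)+\frac{3\alpha}8\norm{z_k-\xs}^2,\qquad \phi_k:=\frac{\Phi_k}{\theta_k^2},\qquad V:=\max\Bigl\{\vol(\xs),\frac{\alpha\Delta_0}{\theta_0^2}\Bigr\}.
\]
These quantities are used only in the analysis.

\begin{lemma}\label{lem:potential}
For all $k\ge0$ we have $\Phi_k\ge\frac34(F(x_k)-F^\star)+\frac{3\alpha}8\norm{z_k-\xs}^2$. Moreover, $\phi_0\le 2V/\alpha$ and
\[
\phi_{k+1}\le\Bigl(1-\frac\tau2\Bigr)\phi_k+2\tau b_k,\qquad\text{where}\quad 0\le b_k\le\frac{8V}\alpha\quad\text{and}\quad\sum_{k\ge0}b_k\le\frac{64V}{\tau\alpha}.
\]
\end{lemma}

\subsection{Complementarity slack and spurious activations}

A spurious coordinate of $x_{k+1}$ is either large, and then it contributes to $\norm{x_{k+1}-\xs}$, or it has crossed half of the margin. We charge the second kind to the error in the \emph{gradient}. Charging it to the error in the forward step, as in \cite[Lemma 4.1]{FM26}, would lose a factor of $\kappa$ here.

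\begin{lemma}\label{lem:size}
For all $k\ge0$ we have $\vol(x_{k+1})\le\vol(\xs)+97\max\{\phi_k,\phi_{k+1}\}$.
\end{lemma}

\subsection{Work bound}

Let $N_0:=\lceil2/\tau\rceil$, so that $2\sqrt\kappa\le N_0\le4\sqrt\kappa$. \emph{Epoch} $r\ge0$ consists of the iterations $rN_0\le k<(r+1)N_0$.

\begin{theorem}\label{thm:upper}
In settings (V) and (M), for every $\theta_0>0$, the iterates of \eqref{eq:alg} satisfy
\[
F(x_k)-F^\star\le43\,\frac{V\theta_0^2}\alpha\,e^{-k\sqrt\alpha/5}\qquad\text{for all }k\ge0 .
\]
There are numbers $K_r\ge0$ with $\sum_{r\ge0}K_r=O(\kappa V)$ such that $\mathrm{work}_k\le3\vol(\xs)+K_r$ for every $k$ in epoch $r$. Hence, for every $N$,
\[
\sum_{k<N}\mathrm{work}_k\le3N\vol(\xs)+O(V\kappa^{3/2}).
\]
In particular, let $\vol(\xs)\le s$, $\Delta_0\le\Delta$, $\varepsilon\le\Delta$ and $\theta_0=\sqrt{\alpha\Delta/s}$. Then $V\le s$, and $\lceil5\sqrt\kappa\log(43\Delta/\varepsilon)\rceil$ iterations reach accuracy $\varepsilon$ with work \eqref{eq:main}.
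\end{theorem}

\begin{remark}\label{rem:free}
The parameter can be set without knowing $s$ or $\Delta$. Take $\theta_0:=\max_i(\sigma_i(\nabla f(0))/\sqrt{d_i}-\lambda)_+$, which vanishes only if $\xs=0$. Strong convexity gives
$\Delta_0\le\sum_i\bigl(\theta_0\sqrt{d_i}\,\sigma_i^\star-\frac\alpha2(\sigma_i^\star)^2\bigr)\le\theta_0^2\vol(\xs)/(2\alpha)$.
So $V=\vol(\xs)$, and the work bound holds with the true size of the solution. The iteration bound then has $\kappa\theta_0^2\vol(\xs)$ in place of $\Delta$ inside the logarithm.
\end{remark}

\begin{remark}
For PageRank, $d_i$ is the degree and $\lambda=\alpha\rho$. One may take $s=1/\rho$ \cite[Theorem 2]{FRS19} and $\Delta=\alpha/2$ \cite[Lemma A.1]{FM26}. Theorem~\ref{thm:upper} then gives \eqref{eq:FM} for the original objective, without the confinement condition and without the factor $\sqrt{\vol(\mathcal B)}$. Since no sign condition is used, the theorem applies equally to signed graphs and to nonquadratic losses.
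\end{remark}

\subsection{No method does better}

A lower bound on the number of queries and a lower bound on the largest query cannot simply be multiplied. A method might make one large query and continue with small ones. Our construction excludes this.

Each epoch of the hard function has a chain of $\Theta(\sqrt\kappa)$ hidden blocks, and a query reveals at most one block. The chain is covered by a gate. The gate dominates the function at queries of size below a small multiple of $\kappa k_r$, and it is inactive at the minimizer because of a planted set of only $k_r$ coordinates. That set stays hidden until the chain has been completed. So a method must pay for the gate again at every link.

\begin{theorem}\label{thm:lower}
Consider (M), or (V) with unit weights. Let $\kappa\ge576$ and $\lambda\ge0$, let $R\ge1$ be an integer, and suppose that
\[
0<\varepsilon\le32^{-R-1}\Delta,\qquad s\ge\kappa^{3/2}R\log(\kappa R),\qquad n\ge\kappa s .
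\]
Let $K_1,\dots,K_R\ge0$ satisfy $\sum_rK_r\le\kappa s$, and put $T:=\lfloor\sqrt\kappa/24\rfloor$. There is a distribution on $\cF(s,\Delta)$ such that, for every method, with probability at least $0.99$ one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The method makes more than $\exp(s/(80R))$ queries.
\item Its output $\hat x$ has $F(\hat x)-F^\star>\varepsilon$.
\item Its queries include $R$ disjoint groups of $T$ queries each, and every query in group $r$ has size at least $2^{-15}(s+K_r)$.
\end{enumerate}
\end{theorem}

The two theorems constrain the query sizes in the same way, which determines the minimax cost.

\begin{theorem}\label{thm:minimax}
For every $q>0$ there is a constant $C_q\ge1$ with the following property. Let $c:[1,\infty)\to(0,\infty)$ be nondecreasing with $c(2t)\le2^qc(t)$ for all $t$. Suppose that $\kappa\ge576$, $\lambda\ge0$ and $0<\varepsilon\le2^{-10}\Delta$. Put $R:=\lfloor\log_{32}(\Delta/\varepsilon)\rfloor-1$, and suppose that $s\ge C_q\kappa^{3/2}R\log(\kappa R)$ and $n\ge\kappa s$. Then in (M), and in (V) with unit weights,
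\[
\mathrm{Cost}_c=\Theta_q\bigl(\sqrt\kappa\;\mathcal W_c\bigr),\qquad \mathcal W_c:=\sup\Bigl\{\sum_{r=1}^Rc(s+K_r):K_r\ge0,\ \sum_{r=1}^RK_r\le\kappa s\Bigr\}.
\]
The upper bound is attained by \eqref{eq:alg} with $\theta_0=\sqrt{\alpha\Delta/s}$. In particular, for $c(t)=t$,
\[
\mathrm{Cost}_c=\Theta\bigl(s\sqrt\kappa\,\log(\Delta/\varepsilon)+s\kappa^{3/2}\bigr).
\]
\end{theorem}

For $c(t)=t^q$ with $q\ge1$, the worst case spends the whole budget in one epoch, and the cost is $\Theta_q(s^q\sqrt\kappa\,(R+\kappa^q))$. For $q\le1$ it spreads the budget evenly, and the cost is $\Theta_q(s^q\sqrt\kappa\,R\,(1+\kappa/R)^q)$. We can also count how often a given size must be exceeded.

\begin{corollary}\label{cor:count}
Assume the hypotheses of Theorem~\ref{thm:lower} with $R=\lfloor\log_{32}(\Delta/\varepsilon)\rfloor-1$, and let $6s\le K\le2^{-15}\kappa s$. With $\theta_0=\sqrt{\alpha\Delta/s}$, \eqref{eq:alg} reaches accuracy $\varepsilon$ with
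\[
O\bigl(\sqrt\kappa\,\min\{\log(\Delta/\varepsilon),\ \kappa s/K\}\bigr)
\]
queries of size greater than $K$. Conversely, suppose that a method makes at most $\exp(s/(80R))$ queries and reaches accuracy $\varepsilon$ with probability at least $2/3$ on every problem in $\cF(s,\Delta)$. On some problem, with probability at least $1/2$, it makes at least a constant multiple of this number of such queries.
\end{corollary}

\section{Conclusion, limitations and future work}

For general strongly convex problems, in the regime of Theorem~\ref{thm:minimax}, the work of acceleration is an ideal accelerated term plus a one-time overhead of order $s\kappa^{3/2}$. Neither term can be reduced, and a change to FISTA's thresholding rule and a slight change to its momentum attain both.

The results have several limitations. The lower bound needs $s\ge\kappa^{3/2}R\log(\kappa R)$ and $n\ge\kappa s$, and we do not determine the complexity for smaller $s$ or $n$. It concerns black-box access to nonquadratic functions, so it does not apply to PageRank or to methods that reuse gradients by linearity. The upper bound needs global strong convexity with known $\alpha$. The model does not charge for reading the gradient or for the partial singular value decomposition in \eqref{eq:firm}. We have not optimized constants or run experiments. The minimax work for quadratics, and for nonquadratic objectives with the sign structure of PageRank, are natural next questions.

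\appendix

\section{Proofs}\label{app:proofs}

Put $\mu:=\alpha-\gamma=3\alpha/4$, $L:=1-\gamma$ and $\delta:=\tau/8$, so that $L\tau^2=\mu$. Let $\bar x_k:=(1-\tau)x_k+\tau\xs$. The definitions give $y_k=(x_k+\tau z_k)/(1+\tau)$, and therefore
\begin{equation}\label{eq:ident}
\bar x_k-x_{k+1}=\tau(\xs-z_{k+1}),\qquad \bar x_k-y_k=\tau\Bigl(\xs-\frac{\tau x_k+z_k}{1+\tau}\Bigr).
\end{equation}
We start with the usual FISTA estimate. We prove it because we apply it at $\xs$, which need not minimize $F+h_k$.

\begin{lemma}\label{lem:step}
For $G:=F+\hat h_k$,
\[
G(x_{k+1})+\frac\mu2\norm{z_{k+1}-\xs}^2\le(1-\tau)\Bigl(G(x_k)+\frac\mu2\norm{z_k-\xs}^2\Bigr)+\tau G(\xs).
\]
\end{lemma}

\begin{proof}
The model $m(x):=f(y_k)+\ip{\nabla f(y_k)}{x-y_k}+\frac12\norm{x-y_k}^2+g(x)+\hat h_k(x)$ is $L$-strongly convex and is minimized at $x_{k+1}$. Smoothness and strong convexity of $f$ give $G\le m\le G+\frac{1-\alpha}2\norm{\cdot-y_k}^2$. As $1-\alpha=L-\mu$, we obtain
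\[
G(x_{k+1})+\frac L2\norm{\bar x_k-x_{k+1}}^2\le G(\bar x_k)+\frac{L-\mu}2\norm{\bar x_k-y_k}^2 .
\]
By \eqref{eq:ident}, the second term on the left is $\frac\mu2\norm{z_{k+1}-\xs}^2$. By \eqref{eq:ident}, the identity $(L-\mu)\tau^2=\mu(1-\tau^2)$ and convexity of the squared norm,
\[
\frac{L-\mu}2\norm{\bar x_k-y_k}^2\le\frac{\mu(1-\tau)}2\bigl(\tau\norm{x_k-\xs}^2+\norm{z_k-\xs}^2\bigr).
\]
Finally, $G$ is $\mu$-strongly convex, so $G(\bar x_k)\le(1-\tau)G(x_k)+\tau G(\xs)-\frac{\mu\tau(1-\tau)}2\norm{x_k-\xs}^2$. Adding these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $k$ and $x$, and abbreviate $a_i:=\theta_k\sqrt{d_i}$ and $t_i:=\sigma_i(x)$. Then
\begin{equation}\label{eq:hhat}
\hat h_k(x)=-\sum_{i\in J_k}\frac{(a_i-\gamma t_i)_+^2}{2\gamma}+\sum_{i\notin J_k}\pi_{a_i}(t_i).
\end{equation}
If $i\in J_k$ and $a_i>\gamma t_i$, then $\gamma(\sigma_i^\star-t_i)\ge2a_i-\gamma t_i\ge a_i$. Hence
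\begin{equation}\label{eq:large}
(a_i-\gamma t_i)_+^2\le a_i(a_i-\gamma t_i)_+\le\gamma^2(\sigma_i^\star-t_i)^2\qquad\text{for all }i\in J_k .
\end{equation}

\emph{Lower bound on the potential.} By \eqref{eq:hhat}, \eqref{eq:large}, \eqref{eq:mirsky} and \eqref{eq:gap},
\begin{equation}\label{eq:hlow}
\hat h_k(x)\ge-\frac\gamma2\norm{x-\xs}^2\ge-\frac14(F(x)-F^\star).
\end{equation}
This proves the first claim. Since $\hat h_0(0)\le0$ and $z_0=0$, we also have $\Phi_0\le\Delta_0+\frac{3\alpha}8\norm{\xs}^2\le2\Delta_0$, so $\phi_0\le2V/\alpha$.

\emph{Changing the penalty.} Passing from $k$ to $k+1$ replaces $a_i$ by $(1-\delta)a_i$, and $J_k\subseteq J_{k+1}$. A term of \eqref{eq:hhat} with $i\notin J_k$ does not increase, because $\pi_a$ is nondecreasing in $a$ and joining $J_{k+1}$ only subtracts a positive constant. A term with $i\in J_k$ increases by at most $\delta a_i(a_i-\gamma t_i)_+/\gamma$. Using \eqref{eq:large}, \eqref{eq:mirsky} and \eqref{eq:gap} again,
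\begin{equation}\label{eq:change}
\hat h_{k+1}(x)-\hat h_k(x)\le\delta\gamma\norm{x-\xs}^2\le\frac\delta2(F(x)-F^\star).
\end{equation}

\emph{The recursion.} Let $b_k:=\hat h_k(\xs)/\theta_k^2$ and
\[
\Phi':=F(x_{k+1})-F^\star+\hat h_k(x_{k+1})+\frac\mu2\norm{z_{k+1}-\xs}^2 .
\]
Lemma~\ref{lem:step} says that $\Phi'\le\theta_k^2((1-\tau)\phi_k+\tau b_k)$. By \eqref{eq:hlow}, $F(x_{k+1})-F^\star\le\frac43\Phi'$, so \eqref{eq:change} gives $\Phi_{k+1}\le(1+\delta)\Phi'$. Since $(1+\delta)/(1-\delta)^2\le1/(1-3\delta)$,
\[
\phi_{k+1}\le\frac{(1-\tau)\phi_k+\tau b_k}{1-3\tau/8}\le\Bigl(1-\frac\tau2\Bigr)\phi_k+2\tau b_k ,
\]
where the last step uses $b_k\ge0$, which we check next.

\emph{The bias is summable.} At $x=\xs$ the first sum in \eqref{eq:hhat} vanishes, and $0\le\pi_a(t)\le at$. Therefore
\[
0\le b_k\le\sum_{i:\,\sigma_i^\star>0}\frac{d_i}\gamma\,\nu_{ik}\,\mathbf 1[\nu_{ik}<2],\qquad \nu_{ik}:=\frac{\gamma\sigma_i^\star}{\theta_k\sqrt{d_i}} .
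\]
This gives $b_k\le2V/\gamma=8V/\alpha$. For fixed $i$, the sequence $\nu_{ik}$ is geometric with ratio $1/(1-\delta)$, so its terms below $2$ sum to at most $2/\delta$. Hence $\sum_kb_k\le2V/(\gamma\delta)=64V/(\tau\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\bar\phi:=\max\{\phi_k,\phi_{k+1}\}$ and $D:=\theta_k\sqrt{8\bar\phi/3}$. By Lemma~\ref{lem:potential} and \eqref{eq:gap}, for $j\in\{k,k+1\}$,
\[
\norm{x_j-\xs}\le D/\sqrt\alpha,\qquad \norm{z_j-\xs}\le D/\sqrt\alpha,\qquad \norm{\nabla f(x_j)-\nabla f(\xs)}\le D .
\]
Together with \eqref{eq:ident} and $\tau\le\sqrt\alpha$, this gives $\norm{x_{k+1}-y_k}\le2D$. Let $u:=u(y_k)$, $W:=u-x_{k+1}$ and $W^\star:=-\nabla f(\xs)$. Then
\[
W-W^\star=\bigl(u(y_k)-u(x_{k+1})\bigr)-\bigl(\nabla f(x_{k+1})-\nabla f(\xs)\bigr).
\]
The forward map is nonexpansive, so $\norm{W-W^\star}\le3D$.

Write $t_i:=\sigma_i(x_{k+1})$. The indices with $\sigma_i^\star>0$ have total weight $\vol(\xs)$. Every other index with $t_i>0$ lies in one of the sets
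\[
A:=\{i:0<\gamma t_i\le\theta_k\sqrt{d_i}/2\},\qquad A':=\{i:\gamma t_i>\theta_k\sqrt{d_i}/2,\ \sigma_i^\star=0\}.
\]
For $i\in A$, stationarity in the scalar problem behind \eqref{eq:firm} gives
\[
\ip{W}{e_i(u)}=\sigma_i(u)-t_i=\lambda\sqrt{d_i}+(\theta_k\sqrt{d_i}-\gamma t_i)_+\ge(\lambda+\theta_k/2)\sqrt{d_i}.
\]
On the other hand, $W^\star$ is a subgradient of the seminorm $g$, so $\ip{W^\star}{e_i(u)}\le g(e_i(u))=\lambda\sqrt{d_i}$. Bessel's inequality yields $\frac14\theta_k^2\sum_{i\in A}d_i\le9D^2$, that is, $\sum_{i\in A}d_i\le96\bar\phi$.

For $A'$, inequality \eqref{eq:mirsky} gives $\frac{\theta_k^2}{4\gamma^2}\sum_{i\in A'}d_i\le D^2/\alpha$. Thus $\sum_{i\in A'}d_i\le\frac23\alpha\bar\phi\le\bar\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Induction in Lemma~\ref{lem:potential} gives $\phi_k\le32V/\alpha$. Therefore
\[
F(x_k)-F^\star\le\tfrac43\theta_k^2\phi_k\le43(V\theta_0^2/\alpha)\,e^{-\tau k/4},
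\]
and $\tau/4\ge\sqrt\alpha/5$.

Let $\zeta_r$ be the sum of $2\tau b_k$ over epoch $r$, so that $\sum_r\zeta_r\le128V/\alpha$. Let $\omega_r:=\max\{\phi_k:rN_0\le k\le(r+1)N_0\}$ and $\omega_{-1}:=0$. Since $(1-\tau/2)^{N_0}\le1/2$, the recursion gives
\[
\omega_r\le\phi_{rN_0}+\zeta_r,\qquad \phi_{(r+1)N_0}\le\tfrac12\phi_{rN_0}+\zeta_r .
\]
Summing the second inequality gives $\sum_r\phi_{rN_0}\le2(\phi_0+\sum_r\zeta_r)\le260V/\alpha$. Hence $\sum_r\omega_r\le388V/\alpha$.

Let $k$ lie in epoch $r$. We have $\mathrm{work}_k\le\vol(x_{k-1})+\vol(x_k)+\vol(x_{k+1})$ and $N_0\ge2$. By Lemma~\ref{lem:size}, we may take $K_r:=291(\omega_{r-1}+\omega_r)$. The bound on the total work follows from $N_0\le4\sqrt\kappa$. For the last claim, $\theta_0^2=\alpha\Delta/s$ gives $V\le s$ and $V\theta_0^2/\alpha\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use repeatedly that $c(At)\le(2A)^qc(t)$ for $A,t\ge1$.

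\emph{Upper bound.} By Theorem~\ref{thm:upper}, $O(R)$ epochs suffice. The queries of epoch $r$ have size at most $3s+K_r$, where $\sum_rK_r\le C\kappa s$ for an absolute constant $C\ge4$. Each of them costs at most $(2C)^qc(s+K_r/C)$. Split the epochs into $O(1)$ groups of at most $R$ epochs. Each group costs at most $N_0(2C)^q\mathcal W_c$.

\emph{Lower bound.} Choose $K_1,\dots,K_R$ that attain at least half of $\mathcal W_c$, and apply Theorem~\ref{thm:lower}. For a method that succeeds with probability at least $2/3$, event (a) or (c) occurs with probability greater than $1/2$. In case (c) the cost is at least $T2^{-15q}\mathcal W_c/2$, and $T\ge\sqrt\kappa/48$. In case (a) the cost is at least $c(1)\exp(s/(80R))$, while $\sqrt\kappa\,\mathcal W_c\le\sqrt\kappa\,R\,(4\kappa s)^qc(1)$. The former is larger once $s/R\ge C_q\log(\kappa R)$ with $C_q$ large enough.

For $c(t)=t$ we have $\mathcal W_c=s(R+\kappa)$.
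\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The method runs for $O(R)$ epochs. A query of size greater than $K\ge6s$ occurs only in an epoch with $K_r>K/2$, and there are $O(\kappa s/K)$ such epochs. For the converse, apply Theorem~\ref{thm:lower} with $K_r=2^{15}K$ for $r\le\min\{R,\lfloor2^{-15}\kappa s/K\rfloor\}$ and $K_r=0$ otherwise.
\end{proof}

\section{No method does better: the lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} in setting (M), using instances with diagonal minimizers. This also proves it in (V). Indeed, $x\mapsto F(\diag x)$ is then a vector problem in $\cF(s,\Delta)$ with the same optimal value. A vector query $x$ can be answered from the matrix query $\diag x$, whose rank is the number of nonzeros of $x$.

\subsection{Construction}

\textbf{Sizes.} The instance has epochs $r=0,1,\dots,R$. Put $b:=\lceil2\kappa\log(\kappa R)\rceil$ and
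\[
k_0=n_0:=\lfloor s/4\rfloor,\qquad k_r:=\Bigl\lceil\frac18\Bigl(\frac sR+\frac{K_r}\kappa\Bigr)\Bigr\rceil,\quad n_r:=\Bigl\lfloor\frac{\kappa k_r}{192}\Bigr\rfloor\quad\text{for }r\in[R].
\]
Since $\kappa\ge576$, we have $k_r\le n_r\le\kappa k_r/192$ for all $r\ge0$. We also have $n_0\ge s/5$, and $n_r\ge\kappa k_r/256\ge K_r/2048$ for $r\ge1$. Hence
\begin{equation}\label{eq:heavy}
\max\{n_0,n_r\}/8\ge2^{-15}(s+K_r)\qquad\text{for }r\in[R].
\end{equation}
The hypothesis on $s$ gives $(R+1)Tb\le s/4$ and $R\le s/4$. Moreover, $\sum_{r\ge1}k_r\le s/4+R$. So
\begin{equation}\label{eq:budget}
\sum_{r=0}^Rk_r+(R+1)Tb\le s,\qquad \sum_{r=0}^Rn_r+(R+1)Tb\le\kappa s\le n .
\end{equation}

\textbf{Domain.} Choose pairwise disjoint subsets of $[n]$: for each epoch $r$, one \emph{gate block} of size $n_r$ and $T$ \emph{chain blocks} of size $b$. For a matrix $z$, let $z_r$ be its principal submatrix on gate block $r$. Let $z_{r,t}\in\R^b$ be its diagonal on the $t$-th chain block of epoch $r$. Set
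\[
\Lambda:=\kappa-1,\qquad E_r:=32^{-r}\Lambda\Delta/24,\qquad a_r:=\sqrt{E_r/k_r},\qquad w_r:=\sqrt{E_r/(Tb)} .
\]
Let $\cZ$ be the set of matrices $z$ such that each $z_r$ is symmetric with $0\preceq z_r\preceq a_rI$, each $z_{r,t}$ lies in $[0,w_r]^b$, and all other entries are zero. This set is compact and convex. Projection onto $\cZ$ acts blockwise. On a gate block it takes the symmetric part and clips its eigenvalues to $[0,a_r]$. On a chain block it clips the diagonal entries to $[0,w_r]$.

\textbf{Hidden data.} Independently, draw a uniform $k_r$-subset $S_r$ of gate block $r$ and uniform vectors $\xi_{r,t}\in\{0,1\}^b$. Let $P_r$ be the diagonal projector onto $S_r$, and note that $P_0=I$. The planted point $\zs\in\cZ$ is given by $\zs_r=a_rP_r$ and $\zs_{r,t}=w_r\xi_{r,t}$. It is diagonal and positive semidefinite, and $\rank\zs\le s$ by \eqref{eq:budget}.

\textbf{Pieces.} With $\mathbf 1$ the all-ones vector, define the affine functions
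\[
m_{r,0}(z):=1-\frac{\ip{P_r}{z_r}}{k_ra_r},\qquad m_{r,t}(z):=\frac{\ip{\xi_{r,t}}{w_r\mathbf 1-z_{r,t}}+\ip{\mathbf 1-\xi_{r,t}}{z_{r,t}}}{bw_r}\quad(t\in[T]).
\]
They take values in $[0,1]$ on $\cZ$ and vanish at $\zs$. For $0\le r\le R+1$, the \emph{prefix} is
\[
\Pi_r:=\sum_{0\le j<r}E_j\Bigl(m_{j,0}+\frac1T\sum_{t=1}^Tm_{j,t}\Bigr).
\]
Epoch $r$ has \emph{chain pieces} and \emph{gate pieces}
\begin{align*}
\ell_{r,t}&:=\Pi_r+\frac{E_r}T\Bigl(\sum_{1\le j<t}m_{r,j}+4(3T-t)\,m_{r,t}\Bigr),&&t\in[T],\\
G_{r,Y}(z)&:=\Pi_r(z)+24E_r\Bigl(1-\frac{2\ip Y{z_r}}{k_ra_r}\Bigr),&&Y\in\cY_r .
\end{align*}
The matrices $Y$ are symmetric of order $n_r$, and
\[
\cY_r^0:=\{Y:0\preceq Y\preceq I,\ \tr Y\ge3n_r/4\},\qquad \cY_r:=\{Y\in\cY_r^0:\ip Y{P_r}\ge k_r/2\}.
\]
The functions $G_{r,Y}$ with $Y\in\cY_r^0$ form the \emph{relaxed gate}, which does not depend on $S_r$. Note that $\cY_0=\cY_0^0$. We regard $\Pi_{R+1}$ as the only piece of a final epoch $R+1$.

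\textbf{Objective.} Let $\psi$ be the maximum of all pieces, and define
\[
H(z):=\psi(z)+\frac12\norm z^2,\qquad \widetilde H(x):=\min_{z\in\cZ}\Bigl\{H(z)+\frac\Lambda2\norm{z-x}^2\Bigr\},\qquad f(x):=\frac{\widetilde H(x)}\Lambda-\lambda\tr x .
\]
If $\hat z$ attains the minimum, then $\nabla\widetilde H(x)=\Lambda(x-\hat z)$. Since $\lambda$ is known, querying $f$ is equivalent to querying $\widetilde H$.

\subsection{Results}

We first record how large the pieces can be.

\begin{lemma}\label{lem:pieces}
Let $0\le r\le R$. On $\cZ$ we have $\ell_{r,t}\le\Pi_r+12E_r$ and $G_{r,Y}\le\Pi_r+24E_r$. Every piece of an epoch later than $r$ is at most $\Pi_r+3E_r$.
\end{lemma}

\begin{proof}
The first two bounds follow from $0\le m_{r,j}\le1$ and $\ip Y{z_r}\ge0$. Since $\Pi_{j+1}\le\Pi_j+2E_j$, a later piece is at most $\Pi_r+2E_r+24\sum_{j>r}E_j\le\Pi_r+(2+24/31)E_r$.
\end{proof}

The next lemma shows that the instance belongs to the class. It also gives a test for suboptimality.

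\begin{lemma}\label{lem:instance}
The problem $F=f+\lambda\norm\cdot_*$ belongs to $\cF(s,\Delta)$, and its minimizer is $\zs$. Suppose that the point $\hat z$ attaining $\widetilde H(x)$ satisfies $\psi(\hat z)\ge\Pi_r(\hat z)+3E_r$ for some $r\le R$. Then $F(x)-F^\star>\varepsilon$.
\end{lemma}

\begin{proof}
The function $\widetilde H$ is the Moreau envelope of a closed $1$-strongly convex function, so it is $\Lambda$-smooth. Its conjugate is $(1+1/\Lambda)$-smooth, so it is also $(\Lambda/\kappa)$-strongly convex \cite[Chapters 5 and 6]{Bec17}. Thus $f$ is $1$-smooth and $\alpha$-strongly convex.

Let $z\in\cZ$. On the gate and chain blocks,
\[
\ip{\zs_j}{z_j-\zs_j}=-E_jm_{j,0}(z),\qquad \ip{\zs_{j,t}}{z_{j,t}-\zs_{j,t}}\ge-\frac{E_j}Tm_{j,t}(z).
\]
Apply $\frac12\norm v^2\ge\frac12\norm{v^\star}^2+\ip{v^\star}{v-v^\star}$ to each block of the epochs $j<r$. The blocks of $\zs$ in epoch $j$ have total squared norm at most $2E_j$. We obtain
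\begin{equation}\label{eq:prefix}
\Pi_r(z)+\frac12\norm z^2\ge\frac12\norm{\zs}^2-\sum_{j=r}^RE_j\qquad\text{for }0\le r\le R+1 .
\end{equation}
At $\zs$ all prefixes and chain pieces vanish. All gate pieces are nonpositive there, because $\ip Y{P_r}\ge k_r/2$. So $H(\zs)=\frac12\norm{\zs}^2$, and \eqref{eq:prefix} with $r=R+1$ shows that $\zs$ minimizes $H$ on $\cZ$. Hence it minimizes $\widetilde H$, with the same value.

We have $F=\widetilde H/\Lambda+\lambda(\norm\cdot_*-\tr)\ge\widetilde H/\Lambda$, with equality at positive semidefinite matrices. So $\zs$ minimizes $F$. By Lemma~\ref{lem:pieces}, $\Delta_0\le H(0)/\Lambda\le24E_0/\Lambda=\Delta$.

For the last claim, \eqref{eq:prefix} gives
\[
\widetilde H(x)-H(\zs)\ge H(\hat z)-H(\zs)\ge(3-32/31)E_r>E_R ,
\]
and $E_R/\Lambda=32^{-R}\Delta/24>\varepsilon$.
\end{proof}

We now answer queries using only part of the hidden data. For $0\le r\le R$ and $0\le t\le T$, let $\cP_{r,t}$ consist of all pieces of the epochs before $r$, the relaxed gate of epoch $r$, and $\ell_{r,1},\dots,\ell_{r,t}$. This family depends only on the data of earlier epochs and on $\xi_{r,1},\dots,\xi_{r,t}$.

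Given a query $x$ and such a family $\cP$, put $\psi_\cP:=\max_{\ell\in\cP}\ell$ and $\Omega_x(z):=\frac12\norm z^2+\frac\Lambda2\norm{z-x}^2$. Both $\cZ$ and the convex hull of $\cP$ are compact, so
\[
\min_{z\in\cZ}\ \max_{\ell\in\operatorname{conv}\cP}\ \ell(z)+\Omega_x(z)
\]
has a saddle point $(\hat z,\bar\ell)$. In particular, $\bar\ell(\hat z)=\psi_\cP(\hat z)$. Each gate is a convex family, so we can write $\bar\ell$ as a convex combination that uses a single member $G_{r,\bar Y}$ of the relaxed gate of epoch $r$, possibly with weight zero. Fix all these choices as functions of $x$ and $\cP$. If $v$ is the gradient of $\bar\ell$, then
\begin{equation}\label{eq:proj}
\hat z=\Proj_\cZ\bigl((\Lambda x-v)/\kappa\bigr).
\end{equation}
The \emph{answer from $\cP$} consists of the value $\bar\ell(\hat z)+\Omega_x(\hat z)$ and the gradient $\Lambda(x-\hat z)$.

\begin{lemma}\label{lem:consistent}
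Let $\cP=\cP_{r,t}$. Suppose that $\bar Y\in\cY_r$ and that every piece outside $\cP$ is at most $\psi_\cP(\hat z)$ at $\hat z$. Then $\hat z$ attains $\widetilde H(x)$, we have $\psi(\hat z)=\psi_\cP(\hat z)$, and the answer from $\cP$ is the true answer for $\widetilde H$.
\end{lemma}

\begin{proof}
The first assumption gives $\bar\ell\le\psi$, and the second gives $\psi(\hat z)\le\bar\ell(\hat z)$. So for every $z\in\cZ$,
\[
\psi(z)+\Omega_x(z)\ge\bar\ell(z)+\Omega_x(z)\ge\bar\ell(\hat z)+\Omega_x(\hat z)\ge\psi(\hat z)+\Omega_x(\hat z).
\]
At $z=\hat z$ all three inequalities are equalities.
\end{proof}

It remains to verify the second assumption. For a query of low rank, a gate dominates all missing pieces.

\begin{lemma}\label{lem:light}
Let $\cP=\cP_{r,t}$ with $0\le t\le T$, and suppose that $\rank x\le n_j/8$ for some $j\in\{0,r\}$. Then $\psi_\cP(\hat z)\ge\Pi_j(\hat z)+12E_j$, and every piece outside $\cP$ is at most $\psi_\cP(\hat z)$ at $\hat z$.
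\end{lemma}

\begin{proof}
On gate block $j$, the gradient of each member of $\cP$ is $0$, $-a_jP_j$, or $-48a_jY$ with $0\preceq Y\preceq I$. Hence $0\preceq-v_j\preceq48a_jI$. The symmetric part of $x_j$ has rank at most $n_j/4$. By \eqref{eq:proj} and Weyl's inequality, at least $3n_j/4$ eigenvalues of $\hat z_j$ are at most $48a_j/\kappa$.

Let $Y$ be the projector onto the corresponding eigenvectors. Then $Y\in\cY_j^0$, so $G_{j,Y}\in\cP$. Using $n_j\le\kappa k_j/192$,
\[
G_{j,Y}(\hat z)\ge\Pi_j(\hat z)+24E_j\Bigl(1-\frac{96n_j}{\kappa k_j}\Bigr)\ge\Pi_j(\hat z)+12E_j .
\]
A piece outside $\cP$ is either a chain piece of epoch $j$ or a piece of a later epoch. Lemma~\ref{lem:pieces} finishes the proof.
\end{proof}

For an arbitrary query, the newest chain piece dominates all missing pieces, unless the query is correlated with hidden blocks.

\begin{lemma}\label{lem:heavy}
Let $\cP=\cP_{r,t}$ with $t\in[T]$, and let $z^\circ:=\Proj_\cZ(\Lambda x/\kappa)$. Suppose that
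\begin{equation}\label{eq:balanced}
\bigl|m_{r,i}(z^\circ)-\tfrac12\bigr|\le\frac1{48T}\qquad\text{for }t\le i\le T .
\end{equation}
Then $\psi_\cP(\hat z)\ge\Pi_r(\hat z)+3E_r$, and every piece outside $\cP$ is at most $\psi_\cP(\hat z)$ at $\hat z$.
\end{lemma}

\begin{proof}
The coefficient of $m_{r,i}$ in any member of $\cP$ is at most $12E_r$. So on the chain blocks of epoch $r$, the entries of $v$ have magnitude at most $12E_r/(bw_r)=12Tw_r$. Clipping is nonexpansive, so \eqref{eq:proj} and $\kappa\ge576T^2$ give
\[
|m_{r,i}(\hat z)-m_{r,i}(z^\circ)|\le\frac{12T}\kappa\le\frac1{48T}.
\]
Thus $m_i:=m_{r,i}(\hat z)$ is within $\eta:=1/(24T)$ of $1/2$ for $t\le i\le T$. For $i>t$,
\begin{align*}
\frac T{E_r}(\ell_{r,i}-\ell_{r,t})(\hat z)&=\sum_{t\le j<i}m_j+4(3T-i)m_i-4(3T-t)m_t\\
&\le(i-t)-2(i-t)+24T\eta\le0 .
\end{align*}
Moreover, $\ell_{r,t}(\hat z)\ge\Pi_r(\hat z)+8E_r(\frac12-\frac1{24})\ge\Pi_r(\hat z)+3E_r$. By Lemma~\ref{lem:pieces}, this also dominates the pieces of later epochs.
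\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to fix the random bits of the method. We treat its output as one additional query, and run it against the following simulated oracle.

\emph{The simulation.} The oracle keeps a position $(r,t)$, initially $(0,1)$. At position $(r,t)$, the revealed data are those of the earlier epochs together with $\xi_{r,1},\dots,\xi_{r,t-1}$. A query $x$ is \emph{light} if $\rank x\le\max\{n_0,n_r\}/8$, and \emph{heavy} otherwise.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A light query is answered from $\cP_{r,t-1}$, and the position does not change.
\item For a heavy query, the oracle reveals $\xi_{r,t}$ and answers from $\cP_{r,t}$. If $t<T$, it moves to $(r,t+1)$. If $t=T$, it then reveals $S_r$ and moves to $(r+1,1)$.
\end{itemize}
Let $M:=\exp(s/(80R))$. The simulation ends when the output has been processed, when $\lfloor M\rfloor+1$ queries have been processed, or when the position reaches $(R+1,1)$. At every moment the history is a function of the revealed data. Given the history, the unrevealed data therefore keep their original product distribution.

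\emph{The gates stay hidden.} Consider a query in an epoch $r\ge1$. The matrix $\bar Y$ is determined before $S_r$ is revealed. Its diagonal entries lie in $[0,1]$ and have average at least $3/4$, and $\ip{\bar Y}{P_r}=\sum_{i\in S_r}\bar Y_{ii}$. Hoeffding's inequality for sampling without replacement \cite[Section 6]{Hoe63} gives
\[
\Pr[\bar Y\notin\cY_r]\le e^{-k_r/8}\le e^{-s/(64R)} .
\]
In epoch $0$ this event is impossible. Over all queries, its probability is at most $(M+1)e^{-s/(64R)}\le2e^{-s/(320R)}<10^{-3}$, since $s/R\ge576^{3/2}$.

\emph{The chains stay hidden.} Consider a heavy query at position $(r,t)$. The point $z^\circ$ is determined before any $\xi_{r,i}$ with $i\ge t$ is revealed. So $m_{r,i}(z^\circ)$ is an average of $b$ independent variables with values in $[0,1]$ and mean $1/2$. By Hoeffding's inequality, the bound in \eqref{eq:balanced} fails for a given $i$ with probability at most
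\[
2e^{-b/(1152T^2)}\le2e^{-b/(2\kappa)}\le\frac2{\kappa R}.
\]
There are at most $(R+1)T$ heavy queries and at most $T$ indices for each. The total failure probability is at most $4T^2/\kappa\le1/144$.

\emph{Conclusion.} With probability at least $0.99$, neither kind of failure occurs. By Lemmas~\ref{lem:consistent}, \ref{lem:light} and \ref{lem:heavy}, every simulated answer is then the true answer, so the simulated run agrees with the real run for as long as it lasts. These lemmas also show that every processed query satisfies the test in Lemma~\ref{lem:instance}.

If the output was processed, then (b) holds. Otherwise all processed queries are actual queries of the method. If there were $\lfloor M\rfloor+1$ of them, then (a) holds. In the remaining case the position reached $(R+1,1)$, so the method made $T$ heavy queries in each epoch $r\in[R]$. By \eqref{eq:heavy}, this is (c).
\end{proof}

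\end{document}
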